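# Linear-Time Propagators for Constraints with Arbitrary Symmetry Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A propagator that establishes Generalised Arc Consistency (GAC) can be precomputed for any constraint. With $n$ variables and domain size $d$, it runs in $O(nd)$ time but may be exponentially large. Gent, Jefferson, Linton, Miguel and Nightingale reduced its size by exploiting symmetry, which raised the execution bound to $O(n^2d^2)$.

We remove this penalty for every symmetry group. Let $G$ be a permutation group on $m$ points with $N$ orbits on subsets. We construct tables of $O(mN)$ words from which a word RAM finds the canonical image of any subset, and a group element producing it, in $O(m)$ worst-case time. The tables can be generated in time $Nm^{O(1)}$. Hence every constraint has a stateless GAC propagator that runs in $O(nd)$ time and stores $O(nd)$ words per symmetry class of subdomain lists.

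The implied constants are independent of the group, but they are very large, and $N$ can still be exponential.

## 1. Introduction

Constraint solvers interleave search with propagation, which deletes values that cannot take part in a solution. A model often uses the same constraint many times, so it can pay to work out all of its deletions in advance.

Gent et al. [1] store these deletions in a propagator tree, which executes in $O(nd)$ time. To make the tree smaller, they replace symmetric subtrees by jumps, each labelled with a permutation of the literals. An execution may make $O(nd)$ jumps, and each composes two permutations. Their worst-case size bound then depends on the number of symmetry classes of states, but their execution bound becomes quadratic.

For a group as simple as the full symmetric group, sorting can replace the jumps. A general group may combine nested interchangeability, row and column symmetry, and parity conditions linking different parts of the scope. We show that linear time is possible in every case.

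**Theorem 1.** *Let $G$ be any permutation group on $m$ points, with $N$ orbits on subsets. There is a list of orbit representatives, and there are tables of $O(mN)$ words, with the following property. Given a subset $x$, a RAM with $\Theta(\log N)$-bit words computes its representative $y$, the position of $y$ in the list, and some $g\in G$ with $x^g=y$, in $O(m)$ worst-case time. The tables can be built from generators of $G$ in time $Nm^{O(1)}$. All implied constants are absolute.*

**Corollary 1.** *Let a constraint have $m\le nd$ literals, and let $G$ be any group of its symmetries, with $N$ orbits on sets of literals. On the same machine, the constraint has a stateless GAC propagator of size $O(mN)$ words that runs in $O(m)$ time. Generating it takes time $Nm^{O(1)}$ and $N$ calls to any GAC algorithm for the constraint.*

The time bound is that of reading the domains. The size bound is that of listing the deletions once for each symmetry class. A particular symmetry-reduced tree can be smaller, because it need not visit every class.

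### Decomposing the Group

We first isolate the parts of $G$ that permute many small blocks freely. What remains has order polynomial in $N$, and all its composition factors have order $N^{o(1)}$. After background in Section 2 and a slower method in Section 3, this is proved in Section 4.

### Making Jumps Cheap

Elements of the remaining quotient group fit in a constant number of words and can be multiplied in constant time. We perform the jumps in that quotient, and recover a full permutation by sorting only a constant number of times. Section 5 gives this algorithm, and Section 6 shows how to generate its tables.

## 2. Theoretical Background

Let $\Omega$ be the set of literals of a constraint. We identify a subdomain list with a subset $x\subseteq\Omega$, allowing empty domains. GAC deletes the set $\operatorname{del}(x)$ of literals of $x$ that lie in no satisfying assignment contained in $x$.

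A *symmetry* is a permutation of $\Omega$ that permutes the satisfying assignments. It need not be variable-stable in the sense of [1]. Every symmetry $g$ satisfies $\operatorname{del}(x^g)=\operatorname{del}(x)^g$. Corollary 1 therefore follows from Theorem 1: store $\operatorname{del}(y)$ for each representative, and return $\operatorname{del}(y)^{g^{-1}}$.

From now on $G$ is any permutation group on a set $\Omega$ of size $m$, given by polynomially many generators. To *canonicalise* a set is to find a group element taking it to its representative. Permutations act on the right, and logarithms have base 2. Our RAM has the usual arithmetic, including multiplication and division. All asymptotic estimates are uniform in $G$.

**Definition 1.** For $W\subseteq\Omega$:

- $G_W$ is the setwise stabiliser of $W$, and $G^W$ is the group it induces on $W$.
- $G[W]$ is the subgroup fixing every point outside $W$. We also regard it as a normal subgroup of $G^W$.
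- $J(W)=G^W/G[W]$ and $\iota(W)=|J(W)|$.
- $k(W)$ is the number of $G^W$-orbits on subsets of $W$. The *weight* of $W$ is $w(W)=\log k(W)$.

We have $|W|+1\le k(W)\le 2^{|W|}$, and $G[W]$ has at most $\iota(W)k(W)$ orbits on subsets of $W$. If $W\subseteq U$ are parts of $G$-invariant partitions, then $k(W)\le k(U)\le N$. Indeed, an element taking a nonempty subset of $W$ into $W$ must stabilise $W$.

We use Maróti's bound [2]: a primitive group of degree $q$ that does not contain $\mathrm{Alt}(q)$ has order less than $50q^{\sqrt q}$.

Fix a sufficiently large absolute constant $T$.

**Definition 2.** A simple group is *large* if it is $\mathrm{Alt}(q)$ with $q\ge T$. For a finite group $Q$, let $\lambda(Q)$ be the sum of the logarithms of the orders of its large composition factors. An *atom* of $Q$ is a subnormal subgroup that has exactly one maximal normal subgroup, with large quotient. This quotient is its *head*.

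The next lemma goes back to Wielandt [3]. Appendix A gives a proof.

**Lemma 1.** *The atoms of $Q$ correspond bijectively to its large composition factors, counted with multiplicity, each atom to a copy of its head. If $K\trianglelefteq Q$, the quotient map takes the atoms not contained in $K$ bijectively onto the atoms of $Q/K$, preserving heads.*

## 3. A Naïve Method

For each representative $y$ and each point $\alpha\notin y$, store a *jump*: an element $\gamma\in G$ for which $(y\cup\{\alpha\})^\gamma$ is a representative. To canonicalise $x$, start from the empty set and insert the points of $x$ one at a time, viewing each through the product of the jumps made so far. This takes $O(m^2)$ time. It is essentially the method of Schmalz [4] and Kedlaya [5].

**Lemma 2.** *For a group on at most $m$ points with $M$ orbits on subsets, the representatives and jumps can be generated in time $Mm^{O(1)}$.*

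*Proof.* Suppose we have the representatives of size at most $j$, their stabilisers, and the jumps leading to them. A set of size $j+1$ with one marked point then has a canonical form. Canonicalise the unmarked points, and use the stabiliser to move the mark to the least possible point.

For each representative $y$ of size $j$ and each $\alpha\notin y$, compute this form for every marking of $y\cup\{\alpha\}$. The least form gives the new representative and the jump. Markings with equal forms give elements of the new stabiliser. Together with the stabiliser of one marked set, these generate it. Each step uses standard polynomial-time operations [6]. ∎

Our aim is to store each jump in $O(1)$ words and execute it in $O(1)$ time.

## 4. Decomposing the Group

### 4.1. Frames

**Definition 3.** A part $W$ of an invariant partition is a *frame* if it can be identified with $B\times\{1,\dots,q\}$, where $q\ge5$ and $B=B_1$, so that $G^W$ permutes the *blocks* $B_i=B\times\{i\}$ and the following holds. There is a group $\Lambda$ with $G[B]\le\Lambda\trianglelefteq G^B$ and $\Lambda/G[B]$ abelian, such that:

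1. $G[W]$ contains the *rigid* map $(\alpha,i)\mapsto(\alpha,i^\sigma)$ for every even permutation $\sigma$.
2. For $h\in\Lambda$, $G[W]$ contains every *pair move*, which acts as $h$ on one block, as $h^{-1}$ on another, and trivially elsewhere.
3. Each $g\in G^W$ has the form $(\alpha,i)\mapsto(\alpha^{g_i},i^g)$, with all its *components* $g_i$ in one coset of $\Lambda$ in $G^B$.

**Example 1.** The rows of a matrix with row and column symmetry form a frame with $\Lambda=1$. If the entries of each row can instead be permuted independently, then $\Lambda=\mathrm{Sym}(B)$. If those permutations must have an even product, then $G[B]=\mathrm{Alt}(B)$ and $\Lambda/G[B]$ has order two.

For a frame, put $F=\Lambda\wr\mathrm{Sym}(q)$ and $A=(\Lambda/G[B])\times\{\pm1\}$. Multiplying the components and taking the sign of the block permutation defines a homomorphism $\chi:F\to A$. Let $Y(W)$ be its kernel. Rigid maps and pair moves reduce any element of $Y(W)$ to one in $G[B]$, so $Y(W)\le G[W]$.

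Let $D$ be the copy of $G^B$ acting identically on all blocks. It normalises $F$ and $Y(W)$, and condition 3 gives $G^W\le FD$. Thus $G^W$ normalises $Y(W)$.

Let $\mu$ be the number of $F$-orbits on subsets of $W$. This is the number of multisets of $q$ orbits of $\Lambda$ on subsets of $B$. Since $|FD:F|=|G^B:\Lambda|$, we have

$$|A|\le2\iota(B),\qquad \iota(W)\le|G^W:Y(W)|\le2\iota(B),\qquad \mu\le\iota(B)k(W).\tag{1}$$

**Theorem 2.** *There are absolute constants $s$ and $\kappa$ for which every $G$ has a sequence of successively coarser invariant partitions, starting with the singletons, as follows. Call their parts* cells, *and call the parts of the last partition* final.

*(a) Every cell satisfies $\iota(W)\le k(W)^\kappa$.*

*(b) Every cell with more than $s$ points is a frame. Each of its $q$ blocks $B$ is a union of cells of the preceding partition, called* subcells. *The quantities $\log\iota(B)$ and $\sum_{W'\subseteq B}w(W')$, summed over subcells, are each both $O(\log^3q)$ and $o(\log N)$.*

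*(c) The final cells have total weight $O(\log N)$. The group induced on the set of final cells has order $N^{O(1)}$, and each of its composition factors has order $N^{o(1)}$.*

We build the partitions one at a time, maintaining for every cell

$$\lambda(J(W))\le w(W)/20,\qquad \iota(W)\le k(W)^\kappa.\tag{2}$$

Singletons satisfy (2). The constant $\kappa$ will be chosen after $T$.

### 4.2. Forests and Units

Given the current partition, choose a maximal chain of block systems in each orbit of $G$ on cells. This gives a $G$-invariant forest whose leaves are the cells and whose roots are fixed by $G$. Identify each node with the union of the cells below it.

An internal node $v$ has $q_v\ge2$ children, on which $G_v$ induces a primitive group $P_v$. Call $v$ a *giant* if $q_v\ge T$ and $P_v$ contains the alternating group.

A *unit* is a maximal node at and below which every node has fewer than $T$ children. The units form an invariant partition. Nodes strictly above units are *upper*. For a union $Z$ of units, let $\beta(Z)$ be the sum of their weights. Put $E=\beta(\Omega)$ and $\theta=2T^3$. Every cell and every unit has weight at least 1.

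**Lemma 3.** *For each unit $U$, summing over the cells in $U$,*

$$\sum w(W)\le\theta\,w(U),\qquad \sum\lambda(J(W))\le w(U)/10.$$

*Proof.* Suppose $U$ has $p$ cells. Its nodes of height $i$ are conjugate, so they have a common value $k_i$ of $k$ and a common number $p_i$ of cells. Let a node of height $i+1$ have $a<T$ children. The multiset of orbit types of a subset's intersections with the children is invariant. Therefore

$$k_{i+1}\ge\binom{k_i+a-1}{a}\ge k_i^a/T^{a-1}.$$

It follows that $k(U)/T\ge(k_i/T)^{p/p_i}$. If $k_i\ge T^2$, this gives $w(U)\ge(p/2p_i)\log k_i$.

Take the least such $i$. Either $i=0$, or $p_{i-1}<k_{i-1}<T^2$. In both cases $p_i<T^3$. Since $k_i\ge k_0$, the first inequality follows. If there is no such $i$, it follows from $p<T^2$ and $k(U)\ge k_0$.

If $\lambda(J(W))>0$, then (2) forces $k_0\ge T^2$. We may then take $i=0$, so $\sum w(W)\le2w(U)$. Now (2) gives the second inequality. ∎

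Let $S$ be an atom of $G$ that moves some cell to another. A *top node* of $S$ is a node that $S$ stabilises while acting nontrivially on its children or, for a cell, on its points. Descending from the roots shows that $S$ fixes every point outside its top nodes.

At an internal top node $v$, the group $S$ is an atom of $G_v$ and maps to an atom of $P_v$. In particular $q_v\ge T$, so $v$ is upper.

At a top node that is a cell $W$, the group $S$ maps to an atom of $J(W)$. Otherwise its image in $G^W$ would also be the image of an atom inside $G[W]$. Lemma 1 would then give $S\le G[W]$, although $S$ moves a cell. At either kind of node, distinct atoms have distinct images, by Lemma 1.

Call $S$ *natural* if all its top nodes are giants. If its head is $\mathrm{Alt}(q)$, each top node then has $q$ children, permuted by $S$ as $\mathrm{Alt}(q)$. In particular the top nodes are disjoint.

These actions have the same kernel, and $\operatorname{Aut}(\mathrm{Alt}(q))=\mathrm{Sym}(q)$, so they are equivalent. Group together the children having the same stabiliser in $S$. This divides the union $W(S)$ of the top nodes into $q$ blocks, each a union of units. Call a natural atom *light* if its blocks satisfy

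$$\beta(B)\le\lceil\log q\rceil^2.$$

### 4.3. Stopping When No Atom Is Light

**Lemma 4.** *If there is no light atom, the group $\bar G$ induced on the units has order at most $2^{E/2}$, and $E\le2\log N$.*

*Proof.* List the upper nodes by increasing depth, and let $K_j$ fix every child of the first $j$ nodes. This is a subnormal series starting at $G$. Its factor at a node $v$ is a subnormal subgroup of $P_v$. So the composition factors of $\bar G$ form a submultiset of those of all the $P_v$.

Charge each factor that is not large to its $P_v$. By Lemma 1, each large factor belongs to an atom moving a cell. If that atom is not natural, charge it to a top node that is not a giant. We obtain

$$\log|\bar G|\le\sum_{\substack{v\text{ upper}\\\text{not giant}}}\log|P_v|+\#\{\text{giants}\}+\sum_W\lambda(J(W))+\sum_{S\text{ natural}}q_S\log q_S,$$

where $S$ has head $\mathrm{Alt}(q_S)$.

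There are at most $E$ units, so $\sum q_v\le2E$ over upper nodes. By Maróti's bound, for large $T$ the nodes with $q_v\ge T$ contribute at most $E/10$ to the first two terms.

An upper node whose children are units has at least $T$ children. Every other upper node has only upper children. Hence there are at most $2E/T$ upper nodes, and those with $q_v<T$ contribute at most $(2E/T)\log T\le E/10$. The third term is at most $E/10$ by Lemma 3.

For the last term, share $q_S\log q_S$ among the units in $W(S)$ in proportion to their weights. If the blocks of $S$ have $\beta(B)=\beta$, the charge per unit of weight is $(\log q_S)/\beta$. This is less than $\beta^{-1/2}$, because $S$ is not light.

Fix a unit $U$. Each ancestor of $U$ is a top node of at most one natural atom. If that ancestor is $j+1$ steps above $U$, its children each contain at least $2^j$ units, so $\beta\ge\max(2^j,\log^2T)$. For large $T$, the total charge to $U$ is at most

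$$w(U)\sum_{j\ge0}\min(2^{-j/2},1/\log T)\le w(U)/10.$$

Thus $\log|\bar G|\le E/2$.

Finally, a subset of $\Omega$ determines an orbit type in each unit, and all $2^E$ combinations occur. The action of $G$ on these combinations factors through $\bar G$. Therefore $N\ge2^E/|\bar G|\ge2^{E/2}$. ∎

### 4.4. Merging a Light Atom

Let $S$ be light, with head $\mathrm{Alt}(q)$. Write $W=W(S)$, let $B=B_1$ be a block, and put $\beta=\beta(B)$. Let $H_B$ be the product of the groups $G[W']$ over the cells $W'\subseteq B$, and put $L=G^B/H_B$. Note that $\iota(B)\le|L|$.

**Lemma 5.**

1. *The images of $W$ under $G$ are equal or disjoint, and $G_W$ permutes the blocks.*
2. *$|B|\le2^\beta$ and $w(W)\ge\frac12\beta\log q$.*
3. *$\lambda(L)\le\beta\log\beta+\beta/10$ and $\log|L|\le\beta\log\beta+\theta\beta(\log T+\kappa)$.*
4. *$\lambda(J(W))\le\lambda(L)$.*

*Proof.* (1) If $W$ meets $W^g$, some top nodes of $S$ and $S^g$ are nested. Strict containment would put at least $q$ units inside a block, which lightness forbids. So they coincide. A giant is a top node of at most one atom, hence $S=S^g$ and $W=W^g$. In particular $G_W$ normalises $S$, so it permutes the blocks.

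(2) Each unit has fewer than $k(U)$ points, so $|B|\le\prod k(U)=2^\beta$. Also $j=\lceil\beta\rceil$ satisfies $j\le|B|$ and $j\le\sqrt q$. The multiset of intersection sizes with the blocks is invariant, so

$$k(W)\ge\binom{q+j}{j}\ge(q/j)^j\ge q^{\beta/2}.$$

(3) Filter $L$ by the kernels of its actions on the units and on the cells of $B$. There are at most $\beta$ units, so the top factor has order at most $\beta^\beta$.

The middle factor acts faithfully on a collection of rooted trees, fixing each root. Their nodes have fewer than $T$ children, and they have at most $\theta\beta$ leaves in all. This factor has order at most $T^{\theta\beta}$ and no large composition factor.

The bottom factor embeds in $\prod J(W')$, with a normal projection to each $J(W')$. Its composition factors are therefore a submultiset of those of the $J(W')$. Lemma 3 and (2) complete both bounds.

(4) Let $R$ be an atom of $G^W$ not contained in $G[W]$. The only atom that moves blocks is $S$, and $S\le G[W]$. So $R$ stabilises every block. Its conjugates by $S$ have the same image in $J(W)$, so they equal $R$ by Lemma 1. Since $S$ is transitive on blocks, $R$ acts nontrivially on $B$.

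Apply Lemma 1 to the stabiliser of $B$ in $G^W$. If the image of $R$ on $B$ lay in $H_B$, then $R$ itself would lie in $H_B\le G[W]$. Thus $R$ maps to an atom of $L$, and distinct choices of $R$ have distinct images. ∎

**Lemma 6.** *If $q>T$, then $W$ is a frame.*

*Proof.* Put $X=G[W]$. It is normal in $G^W$ and induces at least $\mathrm{Alt}(q)$ on the blocks.

*Elements supported on five blocks.* The image of the stabiliser $X_B$ is normal in $L$. By Lemma 5(3), $\lambda(L)<\log|\mathrm{Alt}(q-1)|$, so this image has no composition factor $\mathrm{Alt}(q-1)$. The kernel of $X_B\to L$ therefore induces at least $\mathrm{Alt}(q-1)$ on the other blocks. Multiplying by elements of $H_B$ shows that the pointwise stabiliser of $B$ in $X$ does so too. The same holds for each block.

Let $I$ be any set of five blocks. Let $Z\le X$ consist of the elements that stabilise every other block and permute $I$ evenly. For each block outside $I$, its pointwise stabiliser in $Z$ is normal and maps onto $\mathrm{Alt}(I)$. If two normal subgroups map onto a perfect group, so does their commutator, and hence their intersection. So the elements of $G$ supported on these five blocks induce every even permutation of them.

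*Rigid maps.* Suppose $\sigma,\tau\in X$ are supported on sets of blocks having only $B_1$ in common, and both move $B_1$ to another block. Direct calculation gives

$$\tau^{-1}\sigma^{-1}\tau\sigma=\prod_{\alpha\in B_1}(\alpha\ \ \alpha^\sigma\ \ \alpha^\tau).\tag{3}$$

Using elements supported on five blocks, obtain such a product $\rho$ cycling $B_1,B_2,B_3$. Use it to identify these three blocks.

For $i\ge4$, apply (3) with $\sigma=\rho$ and with $\tau$ supported on five blocks other than $B_2,B_3$ and taking $B_1$ to $B_i$. Identify $B_i$ with $B_1$ through $\tau$. We obtain all the rigid cycles $(1\ 2\ i)$, and these generate $\mathrm{Alt}(q)$. Multiplying by rigid maps shows that every component of an element of $G^W$ lies in $G^B$.

*Pair moves.* Let $\Lambda$ be the set of $h\in G^B$ for which $(h,h^{-1},1,\dots,1)\in X$. By rigid conjugation, the choice of the two blocks does not matter. This set contains $G[B]$ and is closed under inverses.

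For $h,h'\in\Lambda$, the commutator of pair moves on blocks $1,2$ and $1,3$ shows that $[h,h']\in G[B]$. The product of their pair moves on blocks $1,2$ can thus be corrected to the pair move of $hh'$. So $\Lambda$ is a group and $\Lambda/G[B]$ is abelian.

Let $g\in G^W$. We claim that $g_i^{-1}g_j\in\Lambda$. After multiplying by rigid maps on both sides, we may assume that $i=1$, $j=2$, and $g$ stabilises the first three blocks. Put $t=g_1^{-1}g_2$.

Apply (3) with $\sigma=g^{-1}\rho g$ and $\tau$ the rigid cycle $(1\ 4\ 5)$. The result cycles $(\alpha,1),(\alpha^t,2),(\alpha,4)$. Multiplying it by the inverse of the rigid cycle $(1\ 2\ 4)$ gives the pair move of $t$. This proves the claim, which is condition 3.

Finally, for $a\in G^B$ choose $g\in G^W$ stabilising $B_1$ with $g_1=a$. Conjugating a pair move of $h$ by $g$ gives an element having both $h^a$ and $1$ as components. The claim gives $h^a\in\Lambda$, so $\Lambda$ is normal. ∎

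### 4.5. Proof of Theorem 2

Choose $q_0>T$ such that

$$1+\log(\lceil\log q\rceil^2)+2\theta\le\tfrac12\log q\quad\text{for all }q\ge q_0.$$

Put $s=q_0\,2^{\lceil\log q_0\rceil^2}$ and $\kappa=\log(s!)$.

While there is a light atom $S$, make each image of $W=W(S)$ a single cell, and choose a new forest. Lemma 5(1) shows that the partition remains invariant. The number of cells falls, so the process stops.

We check (2) for a new cell. Since $T$ is large, Lemma 5 gives

$$\lambda(J(W))\le\beta(\log\beta+1/10)\le(\beta\log q)/40\le w(W)/20.$$

If $|W|\le s$, then $\iota(W)\le s!\le k(W)^\kappa$. Otherwise $q\ge q_0$ by Lemma 5(2), and $W$ is a frame. By (1),

$$\log\iota(W)\le1+\log|L|\le\kappa\beta(1+\log\beta+2\theta)\le\kappa\,w(W).$$

This proves (2) and part (a).

Both quantities in (b) are $O(\beta\log\log q)$. By lightness this is $O(\log^3q)$, and by Lemma 5(2) it is $O(\log N\cdot\log\log q/\log q)$. The first estimate is $o(\log N)$ when $q\le\log N$, and the second is $o(\log N)$ otherwise. This proves (b). With (1), it also gives $\iota(W)=N^{o(1)}$ for every cell.

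When the process stops, Lemma 4 gives $E\le2\log N$. The cells have total weight at most $\theta E$, and the group induced on them has order at most $2^{E/2}T^{\theta E}=N^{O(1)}$.

As in Lemma 4, each composition factor of this group occurs in some $P_v$. If it is not large, its order is at most $\max(T!,50E^{\sqrt E})=N^{o(1)}$. If it is large, it is the head of an atom moving a cell. For an atom that is not natural, the head occurs in a non-giant $P_v$ or in some $J(W)$, so it has order $N^{o(1)}$. A natural atom is not light, so $q\log^2q<E$ and $\log(q!)=o(\log N)$. This proves (c). ∎

## 5. Executing Jumps in Constant Time

Since $m<N$, a direct table proves Theorem 1 for bounded $N$. We now assume that $N$ exceeds a suitable absolute constant.

Call a cell *small* if $k(W)\le\sqrt N$, and *big* otherwise. By Theorem 2, subcells of frames with more than $s$ points are small. There are $O(1)$ big final cells, and they are frames. Choose the frame structure on one big final cell in each orbit, and transfer it to the others by fixed elements of $G$.

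Taking products over final cells, define

$$H=\prod_{W\text{ small}}G[W]\ \times\prod_{W\text{ big}}Y(W).$$

This is a normal subgroup of $G$.

A *chunk* is a small final cell or a block of a big final cell. The chunks form an invariant partition. A *class* of a chunk $C$ is an orbit of $G[C]$ on subsets of $C$. Every chunk has $\iota(C)=N^{o(1)}$ and at most $N^{1/2+o(1)}$ classes. For blocks, the latter bound follows from the count $R$ in the next proof.

### 5.1. Canonicalising One Chunk

**Lemma 7.** *Using $O(|C|N)$ words, a subset of a chunk $C$ can be canonicalised under $G[C]$, and its class identified, in $O(|C|)$ time. If $C$ is a block, it can also be canonicalised under $\Lambda$ within these bounds, with the image of the resulting element in $\Lambda/G[C]$.*

*Proof.* We treat small cells and their blocks recursively. A cell with at most $\log N$ points is handled by a direct table. Any other cell is a frame.

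For a block $B$, first canonicalise its subcells. The number of possible results is at most

$$R=\prod_{W'\subseteq B}k(W')^{\kappa+1}=N^{o(1)}.$$

A trie of these results supplies the remaining permutation and the required labels, for either $G[B]$ or $\Lambda$.

For a small frame $W$, proceed as follows.

1. Canonicalise each of $B_2,\dots,B_q$ under $\Lambda$, realising each element by a pair move with $B_1$.
2. Radix sort these blocks by their contents, using an even rigid map. Leave the last two exchanged if parity requires it.
3. Canonicalise the subcells of $B_1$.

By (1), at most $2\mu R\le2\iota(B)k(W)R\le N$ results are possible. A final trie completes the canonicalisation under $G[W]$.

Each level of recursion takes linear time and $O(N)$ words per point. It remains to bound the depth. For a frame,

$$k(W)\ge\binom{q+k(B)-1}{q}\ge2^{\min(q,\,k(B)-1)}.$$

So either $k(B)\le w(W)+1$ or $q\le w(W)$. Using Theorem 2(b) in the second case, every subcell has weight $O(\log^3w(W))$. After two levels the weight is $O((\log\log\log N)^3)$. A cell of that weight has at most $\log N$ points. ∎

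### 5.2. Recovering an Element of $H$

**Lemma 8.** *Suppose $x$ and a representative $y$ lie in one $H$-orbit. With $O(m)$ further words per representative, we can find $h\in H$ with $x^h=y$ in $O(m)$ time.*

*Proof.* Work in each final cell separately. In a small cell, apply Lemma 7 to both sets.

In a big cell $W$, canonicalise every block of both sets under $\Lambda$, and sort. This gives $u\in F$ taking $x\cap W$ to $y\cap W$. A multiplication table for $A$ gives $\chi(u)$. Some element of $Y(W)$ has the same effect as $u$, so $\chi(u)\in\chi(V)$, where $V$ is the stabiliser of $y\cap W$ in $F$.

The group $V$ is generated by elements supported on at most two blocks. These stabilise the contents of one block, or exchange two blocks whose contents lie in the same $\Lambda$-orbit. Store with $y$ at most $\log|A|$ such elements whose images generate $\chi(V)$.

Write $A$ as a product of cyclic groups. Solving linear congruences, and then using repeated squaring, gives $v\in V$ with $\chi(v)=\chi(u)^{-1}$. Now $uv\in Y(W)$ is the required element.

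By (1) and Theorem 2(b), $\log|A|=O(\log^3q)$. The extra time and storage are therefore $|B|(\log q)^{O(1)}=O(|W|)$. ∎

### 5.3. Multiplying in $G/H$

**Lemma 9.** *There is a set of $O(\sqrt N)$ elements of $G$ such that every coset of $H$ has a normal form that is a product of $O(1)$ of them. With $O(N)$ words of tables, normal forms can be multiplied in $O(1)$ time.*

*Proof.* The kernel of $G/H$ on the final cells embeds in the product of the groups $J(W)$, for small $W$, and $G^W/Y(W)$, for big $W$. By Theorem 2 and (1), $G/H$ has order $N^{O(1)}$, and its composition factors have order at most $N^{1/4}$.

Grouping consecutive composition factors gives a subnormal series

$$G/H=K_0\trianglerighteq K_1\trianglerighteq\dots\trianglerighteq K_r=1$$

with $r=O(1)$ and every index at most $\sqrt N$. Choose a transversal at each step, and lift its members to $G$. Elements of $K_i$ then have unique normal forms $t_i\cdots t_{r-1}$.

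For transversal elements $t,t'$ at level $i$ and $t_j$ at a level $j>i$, tabulate the normal forms of $tt'$ and $t_j^{t'}$. For $u,u'\in K_{i+1}$,

$$(tu)(t'u')=(tt')\,u^{t'}u'.$$

Conjugating the normal form of $u$ term by term reduces this to at most $r+1$ multiplications in $K_{i+1}$. The total work depends only on $r$. ∎

The *lift* of a coset is the product in $G$ of the terms of its normal form. It can be written out in $O(m)$ time.

### 5.4. The Algorithm

A coset of $H$ does not say where a particular block goes. We track this separately for the chunk being read.

**Definition 4.** The *germ* of $g\in G$ at a chunk $C$ is the restriction of $g$ to $C$, taken up to first applying an element of $G[C]$.

Germs compose, and they take classes to classes. Identify each chunk with a reference chunk $C_0$ in its orbit, through a fixed element of $G$, compatibly with the rigid identification of blocks. A germ is then coded by its source, its target and an element of $J(C_0)$. Tables of $O(N)$ words per reference chunk compose germs and apply them to classes in constant time.

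Store the germs at all chunks of the elements in Lemma 9. This takes $O(m\sqrt N)$ words and gives any germ of a lift in constant time.

For each class of nonempty sets, store a predecessor class obtained by deleting one point from a member. Following predecessors and reversing gives a *chain* for $x\cap C$. This lists the classes of some sequence of subsets that builds $x\cap C$ one point at a time.

For each representative $y$, build a dictionary $\mathrm{Step}[y,\cdot]$. Its keys are the classes of the sets $(y\cup\{\alpha\})\cap C$, where $C$ is a chunk and $\alpha\in C\setminus y$. For each key choose one such $\alpha$, and take its jump $\gamma$ from Section 3. Store only:

- the position of the new representative;
- the normal form of $\gamma H$;
- the germ of $\gamma$ at $C$.

There are at most $m$ keys. By [7], a static dictionary with this many word-sized keys takes $O(m)$ words and has constant worst-case lookup time.

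In Algorithm 1, $x'$ is the part of $x$ already inserted. A block is *empty* if it misses $x'$. A chunk is *free* if it is a small cell, or a block of a big cell that has at least three empty blocks.

```
Algorithm 1  Canonicalise(x)
 1: y ← ∅;  p ← identity
 2: while y ≠ x do                                  {one round}
 3:     compute the class of x ∩ C for every chunk C
 4:     Pending ← the chunks that meet x \ y
 5:     x′ ← y;  Coset ← H
 6:     for each C in Pending do
 7:         if C is first in Pending or C is free then
 8:             φ ← StartGerm(C)
 9:             for each class z in the chain for x ∩ C do
10:                 (y, γH, ψ) ← Step[y, z^φ]
11:                 Coset ← Coset · γH;  φ ← φψ
12:             x′ ← x′ ∪ (x ∩ C)
13:     g ← lift of Coset
14:     h ← an element of H taking x′^g to y        {Lemma 8}
15:     x ← x^(gh);  p ← pgh
16: return (y, p)
```

Within the inner loops, $y$ is held by its position in the list. StartGerm has three cases.

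1. For the first chunk of a round, it returns the identity germ.
2. For any other small cell, it returns the germ of the lift $g$ of Coset.
3. For any other block $C$, in a big cell $W$, it looks up a block $C'$ of $W^g$ that misses $y$. One such block is stored for each representative and big cell, when it exists. It returns the germ of $g\rho$ at $C$, where $\rho$ is an even rigid map taking $C^g$ to $C'$.

In the last case, following $g$ by $\rho$ just changes the target in the code of the germ. Each case therefore takes constant time.

### 5.5. Correctness and Complexity

**Lemma 10.** *Algorithm 1 returns the representative of its input and an element of $G$ taking the input to it, in $O(m)$ time.*

*Proof.* At the start of each round, $y$ is a representative that agrees with $x$ on every chunk meeting $y$. For the analysis, let $x'$ grow by one point at each execution of line 10. We maintain the following invariant.

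> There is $\pi\in G$ with $x'^{\pi}=y$ and $\pi H=\mathrm{Coset}$. While a chunk $C$ is being read, $\varphi$ is the germ of $\pi$ at $C$.

At the start of a round take $\pi=1$. This justifies the first case of StartGerm. The second is correct because $H$ acts on a small cell $C$ as $G[C]$, so all members of $\pi H$ have the same germ there.

In the third case, $\pi$ takes empty blocks to blocks missing $y$, so $C'$ exists. The element $h_0=g\rho\pi^{-1}$ lies in $H$. It takes the empty block $C$ to the empty block $C'^{\pi^{-1}}$, with a component in $\Lambda$.

At least three empty blocks are available. A pair move, followed if necessary by a rigid 3-cycle, therefore gives $h_1\in H$ that is supported on empty blocks and agrees with $h_0$ on $C$. Replace $\pi$ by $h_1\pi$. This preserves $x'^{\pi}=y$ and the coset, and gives $\pi$ the returned germ.

Now let a point $\alpha_0$ be inserted into $x'$, giving class $z$ in $C$. The image of the enlarged set is $y\cup\{\alpha_0^\pi\}$, whose class in $C^\pi$ is $z^\varphi$. So the key is present. If the entry was built from $\alpha$ and $\gamma$, some $h_2\in G[C^\pi]$ takes this image to $y\cup\{\alpha\}$.

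Replace $\pi$ by $\pi h_2\gamma$. The element $h_2$ lies in $H$ and has trivial germ at $C^\pi$, so line 11 preserves the invariant.

At line 14, $g$ and $\pi$ lie in the same coset, so Lemma 8 applies. Line 15 restores the conditions for the next round. The current $x$ is always the image of the input under $p$, so the returned pair is correct.

Lemmas 7–9 show that a round takes $O(m)$ time. After the first round, any chunk still to be inserted is an empty block of a big cell with at most two empty blocks. There are $O(1)$ such chunks, and every later round inserts at least one. So there are $O(1)$ rounds. ∎

All the tables together occupy $O(mN)$ words. This proves the time and size bounds of Theorem 1.

## 6. Generating the Tables

We use the following known polynomial-time operations on permutation groups [6, 8]: finding block systems, stabilisers of points and blocks, kernels of actions, derived subgroups, canonical coset representatives, composition and chief series, and centralisers of chief factors. The last three are also available in quotient groups.

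To find the atom belonging to a large factor $X/K$ of a composition series, start with $S=X$. Examine the derived subgroup of $S$ and the centralisers in $S$ of the factors of a chief series. If one of these is proper and is not contained in $K$, replace $S$ by it and repeat.

Every maximal normal subgroup with nonabelian quotient is one of these centralisers. So when no replacement is possible, $S$ is perfect and $S\cap K$ is its only maximal normal subgroup. Thus all atoms can be found in polynomial time.

Lemma 2 computes $k(U)\le N$ for each unit. This decides which atoms are light. There are fewer than $m$ merging stages, and the proof of Lemma 6 constructs the rigid maps from pointwise stabilisers and commutators. By conditions 2 and 3 of Definition 3, $\Lambda$ is the group induced on $B_1$ by the stabiliser of $B_1$ in $G[B_1\cup B_2]$. So the decomposition takes time $Nm^{O(1)}$.

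The keys of the tries in Lemma 7 can be listed as products and sorted lists of representatives. Their entries, and the Step dictionaries, come from Lemma 2 applied to groups with at most $N$ orbits on subsets. Lemma 2 also supplies the stabilisers of block contents needed in Lemma 8. Canonical coset representatives give the tables for germs and normal forms. Each dictionary has at most $m$ keys of $O(m)$ bits, and can be built in polynomial time [7].

There are $O(mN)$ words to fill, at polynomial cost each. This completes the proof of Theorem 1. ∎

## 7. Related Work

### Generated Propagators

Gent et al. [1] bound a symmetry-reduced tree by $O(e)$ nodes, where $e$ counts the symmetry classes of node-states. Each jump stores a permutation, giving a bound of $O(me)$ words.

For their variable-stable groups, and domains of size at least two, $N\le e$. To see this, send a set of literals to the node-state in which its nonempty domains are completely known and its other variables are completely unknown. This map is injective and respects the group. Corollary 1 thus stays within their general size bound while reducing execution from $O(m^2)$ to $O(m)$. It uses table lookups and sorting, which are not instructions of their virtual machine.

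### Canonical Images

Linton [9] gives a practical search algorithm for canonical images of sets, and Babai [10] gives a quasipolynomial algorithm. Neither needs a table of orbits. With such a table, the methods of Schmalz [4] and Kedlaya [5] use a linear number of permutation products per query. Our Step dictionaries compress their tables. We know of no earlier linear-time bound for all groups with $O(m)$ words per orbit.

### Groups with Few Orbits

Babai, Beals and Takácsi-Nagy [11] showed that $N$ determines, up to a polynomial, the worst-case circuit size of $G$-invariant Boolean functions. Babai and Pyber [12] showed that large alternating composition factors are necessary for subexponentially many orbits on subsets. Theorem 2 follows this line of work.

Several devices in our proofs are borrowed. Intersecting normal subgroups to obtain elements of small support is in the spirit of Babai's local certificates [13], and (3) is a block form of a classical commutator argument. Structures resembling frames occur in Falque and Thiéry's classification of infinite groups with polynomial orbit growth [14]. The multiplication in Lemma 9 is a form of collection along a subnormal series. Das et al. [15] obtain constant-time multiplication for every finite group in space linear in its order, whereas we need space that may be a small power of the order.

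## 8. Conclusion

Every symmetry group admits linear-time canonicalisation from tables with linearly many words per orbit on subsets. Precomputed GAC propagation can therefore identify all symmetric subdomain lists while keeping its $O(nd)$ execution bound.

The result is asymptotic. We have not implemented it, and the constants in the proof are far too large for direct use. We also do not claim that $O(mN)$ words are necessary for GAC. It remains open whether linear execution time is possible within the size of each individual symmetry-reduced tree.

## Appendix A. Proof of Lemma 1

Let $X/K$ be nonabelian simple. A subnormal subgroup of $X$ either lies in $K$ or maps onto $X/K$. In the second case say that it *covers*.

We claim that if two subnormal subgroups $S,S'$ cover, then so does $S\cap S'$. Use induction on $|X|$. We may assume that they lie in proper normal subgroups $M,M'$. The group $[M,M']\le M\cap M'$ covers. Induction in $M$ shows that $S\cap M'$ covers. Induction in $M'$ then shows that $S\cap S'$ covers.

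So there is a least subnormal covering subgroup $S_0$. All its proper normal subgroups lie in $K$, so $S_0$ is an atom when $X/K$ is large. If an atom $S$ covers, its unique maximal normal subgroup is $S\cap K$. This contains every proper subnormal subgroup of $S$, so $S=S_0$.

Now fix a composition series of $Q$. Each atom lies in a last term of the series and covers the next factor. The preceding paragraph shows that this gives the stated bijection.

For the second assertion, choose the series to pass through the given normal subgroup. A nontrivial image of an atom is an atom with the same head, attached to the same factor. ∎
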